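# Comparing Bounded Subsidies and Tolls in Congestion Games by One Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why can a reward do the work of a larger penalty? Ferguson, Brown, and Marden showed that, in non-atomic congestion games with homogeneous users, subsidies bounded by a multiple of the latency perform at least as well as tolls with the same bound. We prove their theorem, including its strict case, by one substitution, with no auxiliary lemma and no case analysis. The same substitution shows that designing bounded tolls is exactly equivalent to designing subsidies with a reduced bound for a contracted range of price sensitivities. Their robustness comparison follows under an explicit condition on the two bounds. This condition is sharp, and we show by example that their original hypothesis for that comparison is not sufficient.

## I. Introduction

When the users of a network choose their own routes, the resulting delay can be far above the optimum. The *price of anarchy* measures this loss, and a system designer can try to reduce it with monetary incentives. Tolls are the classical choice [3]. They have been studied for users who differ in their sensitivity to prices [4], [5], under caps on their size [6], and when the sensitivities are unknown [7]. Bounded perturbations of the latencies also appear as a model of worst-case deviations [8].

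Ferguson, Brown, and Marden [1], [2] compared tolls with subsidies when the incentive on each edge is at most $\beta$ times its latency in absolute value. Their main theorem [1, Thm. 1] states that, for homogeneous users, the best subsidy is at least as good as the best toll, and is strictly better when the subsidy constraint is active. Its companion [1, Thm. 4] states that tolls are more robust to heterogeneity.

The only proofs we know are those in [1], [2]. The first theorem is obtained from a rescaling lemma by treating $\beta=0$, $0<\beta<1$, and $\beta\ge1$ separately, with two different scale factors. The second also uses a monotonicity lemma for rescaled mechanisms and an argument that pairs optimal tolls with optimal subsidies.

Our starting point is due to those authors. The substitution of Section III is the rescaling they use for $\beta\ge1$. The change of sensitivities in Section IV extends the one in the proof of their Lemma 2, and they convert between toll and subsidy bounds when analyzing affine games. What we add is that one substitution serves for every $\beta$, and that it is a bijection between two entire design problems. Both comparisons then reduce to inclusions between sets. No result of [1] is used in our proofs.

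The paper is organized as follows:

**Section III: Bounded Incentives.** Theorem 1 is the main theorem of [1], for homogeneous users and arbitrary networks and latencies. Its proof takes a few lines.

**Section IV: Incentives with Heterogeneity.** Theorem 2 identifies each bounded toll problem with a bounded subsidy problem.

**Section V: Robustness of Incentives.** Theorem 3 deduces the robustness comparison when the subsidy bound is at most an explicit threshold. Proposition 1 shows that the threshold cannot be raised, and that [1, Thm. 4] is false as printed.

## II. Preliminaries

### A. System Model

A *routing problem* $G$ consists of a finite directed graph with edge set $E$, finitely many origin-destination pairs with demands $r_i$, and a non-negative, non-decreasing latency function $\ell_e$ on each edge. The users of pair $i$ form an interval of length $r_i$, and each takes a simple path between the endpoints of the pair. A measurable assignment of users to paths gives a *flow* $f$, with mass $f_e$ on edge $e$ and total latency

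$$\mathcal L(f)=\sum_{e\in E}f_e\,\ell_e(f_e).$$

The infimum of $\mathcal L$ over all flows is $\mathcal L^{\rm opt}(G)$, which we take to be positive so that the ratios below are defined. Throughout, $\mathcal G$ is a nonempty family of routing problems, possibly a single one.

### B. Incentives

Each edge carries a locally integrable incentive function $\tau_e:\mathbb R_{\ge0}\to\mathbb R$. A user $x$ with sensitivity $s_x>0$ assigns to a path $P$ the cost

$$J_x(P,f)=\sum_{e\in P}\big(\ell_e(f_e)+s_x\tau_e(f_e)\big).$$

In a *Nash flow*, every user takes a path of least cost. The designer knows only that the measurable map $s$ takes values in an interval $I=[S_{\rm L},S_{\rm U}]$, where $0<S_{\rm L}\le S_{\rm U}$. The *homogeneous* setting is $I=\{1\}$.

### C. Incentive Mechanisms & Performance Metrics

A *mechanism* $\tau$ assigns an incentive function to every edge of every problem in $\mathcal G$. Relations between mechanisms and $\ell$ are understood on every edge and at every load.

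Let $\mathcal L^{\rm nf}(G,s,\tau)$ be the supremum of $\mathcal L$ over Nash flows, taken to be $+\infty$ if there is none. The price of anarchy is

$$\operatorname{PoA}(I,\tau)=\sup_{G\in\mathcal G}\ \sup_{s\text{ with values in }I}\ \frac{\mathcal L^{\rm nf}(G,s,\tau)}{\mathcal L^{\rm opt}(G)}\ \ge\ 1 .$$

Our theorems use only fixed linear combinations of $\tau$ and $\ell$. They therefore also hold when mechanisms must be *network-agnostic*, meaning that edges with equal latency functions receive equal incentives.

### D. Tolls & Subsidies

For $\beta\ge0$, a *toll bounded by $\beta$* is a mechanism $\tau$ with $0\le\tau\le\beta\ell$. A *subsidy bounded by $\beta$* is a mechanism $\sigma$ with $-\beta\ell\le\sigma\le0$.

We write $\pi^+(\beta,I)$ and $\pi^-(\beta,I)$ for the infimum of the price of anarchy over these tolls and subsidies, respectively. A mechanism attaining the infimum is *optimal*. In the homogeneous setting we omit $I$.

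Raising $\beta$ enlarges the set in the infimum, so it cannot increase $\pi^\pm$. Enlarging $I$ enlarges the set in the supremum, so it cannot decrease $\pi^\pm$.

## III. Bounded Incentives

In this section users are homogeneous. The strict case of the theorem refers to subsidies that reach their bound.

**Definition 1.** A subsidy $\sigma$ bounded by $\beta$ is *tightly bounded* if $\sigma_e(y)=-\beta\ell_e(y)$ for some edge $e$ and some load $y$ with $\ell_e(y)>0$.

### A. General Relation of Performance

**Theorem 1** (Ferguson, Brown, and Marden [1, Thm. 1]). *For homogeneous users, every family $\mathcal G$, and every $\beta\ge0$,*

$$\pi^+(\beta)\ \ge\ \pi^-(\beta)\ \ge\ 1. \tag{1}$$

*If $\beta>0$, an optimal toll exists, and every optimal subsidy is tightly bounded, then the first inequality is strict.*

Before the proof, we compare this wording with the original and give an example. The statement makes three conventions of [1] explicit.

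- The theorem in [1] is phrased in terms of optimal mechanisms, so it presupposes that they exist. We need this only for the strict case.
- Strictness is argued in [1] only for $\beta>0$. At $\beta=0$ the two values coincide.
- Reaching the bound at zero latency cannot count as tightness. On a single edge with $\ell(y)=y$, every bounded subsidy reaches its bound at $y=0$, yet $\pi^+=\pi^-=1$.

We ask for tightness on only one edge, whereas [1] asks for it on every edge.

**Example 1.** Route a unit mass over two parallel edges with $\ell_1(y)=y$ and $\ell_2(y)=1$, and let $\beta=1/2$. The optimal flow has $f_1=1/2$. Every admissible toll leaves $f_1\ge2/3$, with equality for $\tau=(y/2,\,0)$.

The subsidy $(0,\,-1/3)$ induces the same flow as this toll without reaching its bound. The larger subsidy $(0,\,-1/2)$ is still admissible and induces the optimum. Hence $\pi^+(1/2)=28/27$ and $\pi^-(1/2)=1$.

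*Proof of Theorem 1:* Given a toll $\tau$ bounded by $\beta$, put $\sigma=(\tau-\beta\ell)/(1+\beta)$. Then

$$\ell+\sigma=\frac{\ell+\tau}{1+\beta}
\qquad\text{and}\qquad
-\frac{\beta}{1+\beta}\,\ell\le\sigma\le0 .$$

By the first relation, all path costs are divided by the same positive number, so $\sigma$ and $\tau$ have the same Nash flows. By the second, $\sigma$ is a subsidy bounded by $\beta$, and it is not tightly bounded if $\beta>0$. Taking the infimum over $\tau$ gives (1).

If $\beta>0$, $\tau$ is optimal, and $\pi^+(\beta)=\pi^-(\beta)$, then $\sigma$ is an optimal subsidy that is not tightly bounded. This proves the strict case. ∎

## IV. Incentives with Heterogeneity

The substitution above has a simple meaning. A toll $\tau$ is a surcharge $\beta\ell$ followed by the subsidy $\tau-\beta\ell$. Since the surcharge is proportional to latency, it only raises each user's value of time from $1/s$ to $1/s+\beta$. Adding the same amount to every value of time brings their ratios closer to one, so the population becomes less heterogeneous. The next theorem makes this exact.

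**Theorem 2.** *Let $\beta\ge0$, and define*

$$c=1+\beta S_{\rm L},\qquad g(s)=\frac{cs}{1+\beta s}.$$

*For every family $\mathcal G$,*

$$\pi^+\big(\beta,[S_{\rm L},S_{\rm U}]\big)=\pi^-\big(\beta/c,\,[S_{\rm L},g(S_{\rm U})]\big). \tag{2}$$

*Proof:* The map $\tau\mapsto\sigma=(\tau-\beta\ell)/c$ is a bijection from tolls bounded by $\beta$ to subsidies bounded by $\beta/c$. The function $g$ is continuous, strictly increasing, and fixes $S_{\rm L}$. It therefore gives a bijection between the sensitivity distributions on the two sides of (2). For each sensitivity $s$,

$$\ell+g(s)\,\sigma=\ell+\frac{s(\tau-\beta\ell)}{1+\beta s}=\frac{\ell+s\tau}{1+\beta s}.$$

Each user thus ranks paths identically in corresponding games, and these games have the same Nash flows. Taking suprema and then infima gives (2). ∎

For homogeneous users, (2) sharpens Theorem 1 to an equality:

$$\pi^+(\beta)=\pi^-\!\left(\frac{\beta}{1+\beta}\right). \tag{3}$$

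So the first inequality in (1) is strict exactly when raising the subsidy bound from $\beta/(1+\beta)$ to $\beta$ improves the guarantee. This criterion does not require optimal mechanisms to exist.

## V. Robustness of Incentives

We now give tolls and subsidies separate bounds $\beta^+,\beta^-\ge0$. For the strict case we use the notion of [1, Def. 2] in the following form.

**Definition 2.** For fixed $\beta^+$, $\beta^-$, and $S_{\rm L}$, the family $\mathcal G$ is *responsive to heterogeneity* if $\pi^+(\beta^+,[S_{\rm L},u])$ and $\pi^-(\beta^-,[S_{\rm L},u])$ are strictly increasing in $u>S_{\rm L}$.

### A. General Relation of Robustness

**Theorem 3.** *Suppose that*

$$\beta^-\le\frac{\beta^+}{1+\beta^+S_{\rm L}}. \tag{4}$$

*Then, for every family $\mathcal G$,*

$$\pi^-(\beta^-,I)\ \ge\ \pi^+(\beta^+,I)\ \ge\ 1. \tag{5}$$

*Both inequalities are strict if $S_{\rm L}<S_{\rm U}$ and $\mathcal G$ is responsive to heterogeneity.*

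In [1, Thm. 4], the same conclusions are asserted with (4) replaced by equal performance for homogeneous users:

$$\pi^-(\beta^-)=\pi^+(\beta^+). \tag{6}$$

Theorem 3 recovers that assertion whenever $S_{\rm L}\le1$ and $\beta^-$ is the smallest solution of (6). Indeed, $\beta^+/(1+\beta^+)$ solves (6) by (3), and it is at most the right side of (4). We show in Section V-B that (6) alone is not enough.

*Proof of Theorem 3:* Take $c$ and $g$ from Theorem 2 with $\beta=\beta^+$, and let $I'=[S_{\rm L},g(S_{\rm U})]$. Since $I'\subseteq I$ and $\beta^-\le\beta^+/c$,

$$\pi^-(\beta^-,I)\ \ge\ \pi^-(\beta^-,I')\ \ge\ \pi^-(\beta^+/c,I')\ =\ \pi^+(\beta^+,I)\ \ge\ 1.$$

Responsiveness forces $\beta^+>0$, because $\pi^+(0,I)$ does not depend on $I$. If also $S_{\rm L}<S_{\rm U}$, then $S_{\rm L}<g(S_{\rm U})<S_{\rm U}$. Responsiveness then makes the first inequality above strict and gives $\pi^+(\beta^+,I)>\pi^+(\beta^+,I')\ge1$. ∎

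### B. Sharpness of the Relation

Condition (4) describes exactly the pairs of bounds for which (5) holds in every game.

**Proposition 1.** *If $\beta^+$, $\beta^-$, and $I$ violate (4), there is a routing problem with*

$$\pi^-(\beta^-,I)=1<\pi^+(\beta^+,I).$$

*If also $S_{\rm L}<1$ and $\beta^+>0$, the problem can be chosen to satisfy (6).*

The proof is in the appendix. The following instance uses only affine latencies.

**Example 2.** Let $I=[3/4,4/3]$, $\beta^+=1$, and $\beta^-=2/3$. Take the network from the proof of Proposition 1 with $m=1/2$ and $p=1$. Both sides of (6) equal one, and $\pi^-(\beta^-,I)=1$. In the notation of that proof, $\mathcal L(z)=(3+z^2)/2$ and $z_0=1/7$, so $\pi^+(\beta^+,I)\ge148/147$. Thus (6) does not imply (5).

The argument in [1] takes the optimal robust subsidy to have a rescaling that is a toll bounded by $\beta^+$. Equality of the two optimal values in (6) does not ensure this. Example 3 in the appendix shows that the implication also fails under the normalization $S_{\rm L}=1$, which is used in the proof of [1, Lemma 2].

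## VI. Conclusion

Subtracting the largest permitted toll and rescaling turns a bounded toll into a bounded subsidy. This substitution reduces the bound, which proves the main theorem of [1] for homogeneous users. It also contracts the range of sensitivities, which proves the robustness comparison under the sharp condition (4). We have not addressed the results of [1] on unbounded incentives or its explicit formulas for affine games.

## Appendix

*Proof of Proposition 1:* The failure of (4) is equivalent to $1-\beta^-S_{\rm L}<1/(1+\beta^+S_{\rm L})$. Choose $m>0$ and an integer $p\ge1$ with

$$1-\beta^-S_{\rm L}\le m<\frac1{1+\beta^+S_{\rm L}},\qquad m(p+1)\ge1 .$$

Take edges $(o_1,d)$, $(o_2,o_1)$, and $(o_2,d)$ with latencies $my^p$, $0$, and $1$. Send a unit mass from each of $o_1$ and $o_2$ to $d$. Only the users from $o_2$ have a choice; let $z\in[0,1]$ be the mass of them that travels through $o_1$. The total latency

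$$\mathcal L(z)=m(1+z)^{p+1}+1-z$$

is strictly increasing, so $z=0$ is the unique optimum.

Place the subsidy $-\beta^-$ on $(o_2,d)$ and nothing elsewhere. For every sensitivity $s\ge S_{\rm L}$, this edge costs at most $m$. The other path costs $m(1+z)^p$, so $z=0$ is the unique Nash flow. Hence $\pi^-(\beta^-,I)=1$.

Now take any toll bounded by $\beta^+$, and let $s\equiv S_{\rm L}$. In a Nash flow, either $z=1$ or the edge $(o_2,d)$ is used, which requires $1\le(1+\beta^+S_{\rm L})\,m(1+z)^p$. Therefore

$$z\ \ge\ z_0:=\min\Big\{1,\ \big((1+\beta^+S_{\rm L})m\big)^{-1/p}-1\Big\}\ >\ 0,$$

and $\pi^+(\beta^+,I)\ge\mathcal L(z_0)/\mathcal L(0)>1$.

Finally, if $S_{\rm L}<1$ and $\beta^+>0$, we may also require $m\ge1/(1+\beta^+)$. Place the toll $\beta^+my^p$ on $(o_1,d)$ and nothing elsewhere. For $s\equiv1$, the path through $o_1$ costs at least $(1+z)^p$, so $z=0$ is the unique Nash flow. The subsidy above also works for $s\equiv1$, since $1>S_{\rm L}$. Both sides of (6) thus equal one. ∎

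**Example 3** (failure with $S_{\rm L}=1$). Let $I=[1,4]$, $\beta^+=1/2$, and $\beta^-=1$. Send a unit mass from each of $o_1$ and $o_2$ to $d$ in the following network.

| Edge | $(o_1,u)$ | $(o_2,u)$ | $(u,d)$ | $(o_1,v)$ | $(o_2,v)$ | $(v,d)$ |
|---|---|---|---|---|---|---|
| Latency | $0$ | $0$ | $1+y$ | $1$ | $5/4$ | $2$ |

Let $z_1$ be the mass from $o_1$ through $u$, let $z_2$ be the mass from $o_2$ through $v$, and put $t=z_1-z_2$. The edge $(u,d)$ has latency $2+t$, and

$$\mathcal L=5+t^2+z_2/4 .$$

Consider either the subsidy $-1$ on $(o_1,v)$ with any sensitivities in $I$, or the toll $(1+y)/2$ on $(u,d)$ with $s\equiv1$. In both cases the optimum $z_1=z_2=0$ is a Nash flow. To see that it is the only one, note that $t>0$ would make all users from $o_1$ strictly prefer $v$, forcing $z_1=0$, a contradiction. So $t\le0$, and all users from $o_2$ strictly prefer $u$. This gives $z_2=0$ and then $z_1=0$. Hence (6) holds and $\pi^-(1,I)=1$.

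Now take any toll bounded by $1/2$. Give the users from $o_1$ sensitivity $1$ and those from $o_2$ sensitivity $4$. Suppose a Nash flow has $\mathcal L<5+1/144$. Then $|t|<1/12$ and $z_2<1/36$, so $z_1,z_2<1$.

Let $\delta$ be the toll on $(u,d)$ minus the toll on $(v,d)$ at this flow. Some users from $o_1$ choose $v$, so $\delta\ge1-t$. Some users from $o_2$ choose $u$, and the toll on $(o_2,v)$ is at most $5/8$, so $4\delta\le15/4-t$. These two inequalities give $t\ge1/12$, a contradiction. Therefore $\pi^+(1/2,I)\ge721/720$, and (5) fails.
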